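# Multi-Class Imbalance Problem: The Computational Cost of Offering Every Trade-off

Claude

*Autonomous unpublished manuscript*

**Highlights**

- All between-class trade-offs can be covered in polynomial time if and only if Boolean disjunctions are agnostically learnable in polynomial time.
- The equivalence holds both for pools of base learners and for a single re-weighted score.
- Under a standard assumption, no polynomial-time black-box method builds an adequate pool, even if selecting and combining its members costs nothing.
- All trade-offs can be covered in time subexponential in the number of classes.

## Abstract

In multi-class imbalance problems, the importance of each class is often decided only after training. One would like to train once and then offer every optimal trade-off among the $l$ per-class accuracies. The usual approaches are to train a pool of rebalanced base learners and combine them later, or to train one score and re-weight it later. We determine the computational difficulty of both. Each can be carried out in polynomial time if and only if Boolean disjunctions can be agnostically learned in polynomial time. A polynomial-time solution would therefore learn DNF formulas, and none exists if local pseudorandom generators with polynomial stretch exist. The lower bound for pools allows adaptive example-level re-weighting of a black-box learner and arbitrary combination rules. The lower bound for scores needs no black box and holds against $l$ explicit classifiers. The converse reduction covers all trade-offs to accuracy $\epsilon$ in time $2^{\tilde O((l/\epsilon)^{1/3})}$, up to polynomial factors.

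*Keywords:* class-imbalanced learning, selective ensemble, Pareto front, omniprediction, computational complexity

## 1. Introduction

A classifier for $l$ imbalanced classes has $l$ accuracies, and raising one of them usually lowers others. The right compromise depends on a decision-maker whose priorities may be unknown during training. He, Liu, Lyu, Qian and Zhou [9] therefore proposed to compute the Pareto front of the per-class accuracies. Their framework, MMSE, trains one pool of base learners with varied undersampling rates and obtains different trade-offs from different sub-ensembles.

They observed that the search becomes difficult with many classes, and in that case replaced the per-class objectives by three aggregate ones. Their guarantee concerns two margin statistics over the subsets of a given pool. The underlying question remained open: *can one prepare for every trade-off in time polynomial in the number of classes?*

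There are reasons to expect a positive answer. A preference known in advance needs one call to a cost-sensitive learner. Moreover, calibration arguments [6, 23] show that polynomially many examples and calls suffice for all preferences together. Only the running time is in doubt.

We show that the question is equivalent to a basic problem of learning theory, the agnostic learning of disjunctions [15]. To see why disjunctions appear, suppose that the decision-maker raises the weights of a set $T$ of classes. A default class then loses an instance exactly when *at least one* class in $T$ overtakes it. Checking these regions for all $T$ is one way to serve all preferences. We prove that every successful method has the power to perform such checks, however it is designed.

The paper makes three contributions.

- **Pools.** A polynomial-time method that uses a black-box base learner to build a pool covering all trade-offs yields an agnostic learner for disjunctions. No restriction is placed on how the pool is later combined. A better selection algorithm therefore cannot remove the obstacle.
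- **Scores.** The same conclusion holds for methods that output one score to be multiplied by the class weights. Here the score need only compete with $l$ given classifiers, each essentially a decision stump.
- **A converse.** An agnostic learner for disjunctions solves both problems. This completes the equivalence and gives, to our knowledge, the first algorithm for either problem whose running time is subexponential in $l$.

Section 2 reviews related work. Section 3 states the problems and the algorithm. Section 4 gives the results and their proofs, and Section 5 concludes.

## 2. Related work

For two classes, the ROC convex hull postpones the choice of costs until deployment [18]. Multi-class versions have been approached by evolutionary search [3, 9]. In long-tailed recognition, logit adjustment re-weights a single score [16], while test-agnostic methods combine experts trained for different class priors [21, 22]. These methods motivate our two problems. They do not come with a guarantee of covering the whole front.

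The score problem is an instance of omniprediction [8]. Efficient algorithms are known for binary labels [5, 6] and for polynomially many decision-makers fixed in advance [17]. The multi-class algorithm of Hu, Tian and Yang [11] takes time exponential in $l$. Rivkin, Okoroafor and Kim [19] prove that exponentially many *samples* are needed for all Lipschitz losses. That obstacle is absent for class weights, because decision calibration needs only polynomially many samples [23].

The closest computational result is due to Gopalan, Hu and Rothblum [7]. They relate the auditing of calibration to agnostic learning, and show that auditing decision calibration is as hard as agnostically learning halfspaces. This obstructs one route to good decisions. Our lower bounds concern the decisions themselves: the score need not be calibrated, and a pool need not produce a score at all.

Several of our ingredients come from earlier work. Kanade and Steinke [14] encoded disjunctions by priorities over available actions in their lower bound for sleeping experts. Our algorithm follows the residual-correction scheme of [6, 10, 23], to which we add the observation that disjunctions over few variables suffice for class weights. The boosting step in Section 4.2.4 is that of [4, 12]. The main new arguments are Propositions 2 and 3.

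## 3. The proposed approach

### 3.1. Problem description

Let $\mathcal X=\{0,1\}^d$ and $\mathcal Y=\{0,\dots,l-1\}$. Class $y$ has distribution $P_y$ on $\mathcal X$. An algorithm may draw examples from each $P_y$, so our lower bounds do not rely on a shortage of minority examples. For a classifier $h$ and a vector $w\ge 0$, write

$$M_y(h)=\Pr_{x\sim P_y}[h(x)=y],\qquad U_w(h)=\sum_y w_yM_y(h).$$

A *preference* is a vector $w\ge0$ with $\|w\|_1=1$. Let $0<\epsilon\le 1$. A family $\mathcal G$ of classifiers *$\epsilon$-covers* a family $\mathcal H$ if

$$\max_{g\in\mathcal G}U_w(g)\ge\max_{h\in\mathcal H}U_w(h)-\epsilon\quad\text{for every preference }w .$$

By the minimax theorem, this holds exactly when every $h\in\mathcal H$ is matched within $\epsilon$, in all classes simultaneously, by a random mixture of members of $\mathcal G$. Thus covering $\mathcal H$ means offering its whole Pareto front.

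A *query* is a circuit $c(x,y,a)\in[0,1]$ that gives the reward for predicting $a$ on the example $(x,y)$. It may use the values at $x$ of previously obtained classifiers. The gain of $h$ is

$$G_c(h)=\frac1l\sum_y\mathbb E_{x\sim P_y}\,c(x,y,h(x)).$$

An *$\alpha$-accurate base learner for $\mathcal H$* is any procedure that answers each query $c$ with a classifier $\hat h$ such that $G_c(\hat h)\ge\max_{h\in\mathcal H}G_c(h)-\alpha$. The answer need not belong to $\mathcal H$.

The query $c=w_y\mathbb 1[a=y]$ is the population version of undersampling the classes in proportions $w$. Its answer is optimal for $w$ up to $l\alpha$. General queries also allow boosting and relabelling.

**Definition 1 (Pool problem).** The algorithm receives $l,d,\epsilon$ and specifies a tolerance $\alpha=\alpha(l,d,\epsilon)$. It has access to examples and to an $\alpha$-accurate base learner for an unknown $\mathcal H$, whose answers $h_1,\dots,h_N$ it can evaluate at unit cost. It succeeds if the classifiers
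$$x\mapsto g(h_1(x),\dots,h_N(x)),\qquad g:\mathcal Y^N\to\mathcal Y,$$
together $\epsilon$-cover $\mathcal H$. Its running time is counted as at least $1/\alpha$.

The algorithm does not have to find the rules $g$. Selective voting, weighted voting and stacking are all included.

For a score $f:\mathcal X\to\mathbb R_{\ge0}^l$, let $h_{f,w}(x)=\arg\max_a w_af^{(a)}(x)$, with ties resolved in favor of the smallest index.

**Definition 2 (Score problem).** The algorithm receives $l,d,\epsilon$, examples, and an explicit list $\mathcal H$ of circuits. It succeeds if it outputs a circuit $f$ with $U_w(h_{f,w})\ge U_w(h)-\epsilon$ for all preferences $w$ and all $h\in\mathcal H$.

For $T\subseteq\{1,\dots,n\}$, let $O_T(z)=\bigvee_{j\in T}z_j$, with $O_\emptyset=0$.

**Definition 3 (Agnostic learning of disjunctions [15]).** The algorithm receives $n$, $\eta$, and examples $(z,b)$ from an arbitrary distribution $Q$ on $\{0,1\}^n\times\{\pm1\}$. It succeeds if it outputs any $\pm1$-valued circuit $\varphi$ with
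$$\Pr[\varphi(z)\ne b]\le\min_T\Pr[2O_T(z)-1\ne b]+\eta .$$

Disjunctions and conjunctions with negated variables reduce to this case by doubling the variables. In all three problems, an algorithm must succeed with probability at least $2/3$ on every instance. *Polynomial time* means polynomial in $l,d,1/\epsilon$ and the size of the list, if there is one. In Definition 3 it means polynomial in $n$ and $1/\eta$.

### 3.2. Covering all trade-offs with a disjunction learner

Draw $y$ uniformly and then $x\sim P_y$. Algorithm 1 maintains a function $F:\mathcal X\to[0,1]^l$ with residuals $R_a(x,y)=\mathbb 1[y=a]-F^{(a)}(x)$. Put

$$\sigma=\frac{\epsilon}{22l},\qquad K=\big\lceil\log_{1+\epsilon/2}(1/\sigma)\big\rceil .$$

The score is $F$ rounded up to a geometric grid. That is, $f^{(a)}(x)=\sigma(1+\epsilon/2)^{i_a(x)}$, where $i_a(x)\in\{0,\dots,K\}$ is the least exponent for which $f^{(a)}(x)\ge F^{(a)}(x)$. Hence

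$$F^{(a)}\le f^{(a)}\le(1+\epsilon/2)F^{(a)}+\sigma. \tag{1}$$

For each class $a$, let $z^a(x)$ consist of the $n=(l-1)(2K+1)$ bits

$$\mathbb 1[\,i_j(x)-i_a(x)\ge\theta\,],\qquad j\ne a,\quad\theta\in\{-K,\dots,K\}.$$

**Algorithm 1**

*Input:* examples, a $(\sigma/2)$-accurate base learner, and a disjunction learner.
*Output:* a pool, and a score computed from the pool's predictions.

1. Set $F=0$.
2. For each class $a$, form two tests.
   - Ask the query $c(x,y,a')=\frac12(1+R_a(x,y)\mathbb 1[a'=a])$ and receive $h_a$. The first test is $\psi(x)=\mathbb 1[h_a(x)=a]$.
   - Run the disjunction learner with excess error $\sigma/2$ on $(z^a(x),b)$, where $b$ is a random sign with conditional mean $R_a(x,y)$, and receive $\varphi_a$. The second test is $\psi(x)=\varphi_a(z^a(x))$.
3. Estimate $\mathbb E[R_a\psi]$ within $\sigma$ for each of these $2l$ pairs $(a,\psi)$, using fresh examples.
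4. If some estimate is at least $2\sigma$, choose one such pair, replace $F^{(a)}$ by $F^{(a)}+\sigma\psi$ clipped to $[0,1]$, and return to Step 2. Otherwise output $f$ and the classifiers received.

## 4. Theoretical analysis

### 4.1. Theoretical results

We state the results here and prove them in Section 4.2.

**Theorem 1.** *The following statements are equivalent.*

1. *The Pool problem can be solved in polynomial time.*
2. *The Score problem can be solved in polynomial time.*
3. *Disjunctions can be agnostically learned in polynomial time.*

The theorem follows from three reductions. The first is the guarantee of Algorithm 1.

**Proposition 1.** *Suppose that disjunctions of at most $l-1$ out of $n$ variables can be agnostically learned in time $\tau(n,\eta)$. Then both problems can be solved in time polynomial in $l$, $d$, $1/\epsilon$, the size of the list, and $\tau(n,\eta)$, where*
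$$n=O\big((l/\epsilon)\log(l/\epsilon)\big),\qquad \eta=\Theta(\epsilon/l).$$
*The base learner is called $O(l^3/\epsilon^2)$ times.*

The other two reductions produce a weak learner of the following kind.

**Definition 4 (Detector).** Let $1\le k\le n$ and $0<\rho\le1$. A *$(k,\rho)$-detector with advantage $\lambda$* takes examples from any $Q$ and outputs a list of circuits $\varphi:\{0,1\}^n\to[-1,1]$. If $\mathbb E[b\,O_T(z)]\ge\rho$ for some $|T|\le k$, then with probability at least $1/2$ some listed circuit has $\mathbb E[b\,\varphi(z)]\ge\lambda$.

**Proposition 2.** *Let $\epsilon=\rho^2/(64k)$. One run of an algorithm for the Score problem, with $l=d=n+1$ and a list of $l$ circuits of size polynomial in $n$, gives a $(k,\rho)$-detector with advantage $4\epsilon$. The overhead is polynomial.*

**Proposition 3.** *Let $\epsilon=\rho^2/(64k)$. Suppose that the Pool problem can be solved in time $\Gamma(\epsilon)(l+d)^C$, where $C$ is a constant and $\Gamma(\epsilon)\ge1/\epsilon$. Then there is a $(k,\rho)$-detector whose running time and inverse advantage are polynomial in $n$ and $\Gamma(\epsilon)$.*

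*Proof sketch for Proposition 3.* We let the label $b$ affect only a small hidden subpopulation. One classifier $h^*$ recognizes this subpopulation. Under the preference corresponding to $T$, it beats every classifier that does not. A successful algorithm must therefore force the base learner to reveal $h^*$. We show how to answer queries accurately without $h^*$, unless the query itself supplies a function correlated with $b$. □

For the consequences, we use four published results.

- **(F1)** If conjunctions are agnostically learnable in polynomial time, then polynomial-size DNF formulas are PAC learnable in polynomial time [15].
- **(F2)** Such DNF learning is impossible under the following *local generator assumption* [1]. For every constant $s>1$, there is a predicate of constant arity whose values on $n^s$ public random tuples of coordinates of a secret uniform $n$-bit string cannot be distinguished from uniform bits in polynomial time with advantage above $1/3$.
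- **(F3)** Disjunctions are agnostically learnable in time $2^{\tilde O(n^{1/3}\log(1/\eta))}$ [2].
- **(F4)** Disjunctions of at most $l$ variables are agnostically learnable in time $n^{O(\sqrt l\log(1/\eta))}$, by $L_1$ polynomial regression [13].

**Corollary 1.** *A polynomial-time algorithm for either problem would PAC learn DNF formulas in polynomial time. Under the local generator assumption, no such algorithm exists.*

*Moreover, an algorithm for either problem with running time $\Gamma(\epsilon)$ times a fixed polynomial in the other parameters, for any computable $\Gamma$, would distinguish $k$-sparse parities with noise rate $1/4$ from random labels in time $\Gamma'(k)\,n^{O(1)}$ for some function $\Gamma'$.*

The known algorithms for sparse noisy parities take time $n^{\Omega(k)}$ [20]. The second statement thus indicates that the difficulty persists when $\epsilon$ does not shrink with $l$.

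**Corollary 2.** *Up to a polynomial factor in $d$ and the size of the list, both problems can be solved in time*
$$\min\Big\{2^{\tilde O((l/\epsilon)^{1/3})},\ 2^{O(\sqrt l\,\log^2(l/\epsilon))}\Big\}.$$

**Remark 1.** The obstacle is purely computational. With exhaustive search as its disjunction learner, Algorithm 1 uses polynomially many examples and queries.

**Remark 2.** An $(\epsilon/l)$-omnipredictor for the losses $w_y\mathbb 1[a\ne y]$ on the balanced distribution solves the Score problem. Corollary 1 therefore applies to multi-class omniprediction for every loss family containing these losses, even against an explicit list of $l$ classifiers.

### 4.2. Proofs

We use the following standard inequality twice. Let $Y$ and $F$ take values in a closed interval $I$, let $|\psi|\le1$, and let $F'$ be $F+\sigma\psi$ clipped to $I$. Clipping does not increase the distance to $Y$, so expanding the square gives

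$$\mathbb E[(Y-F)\psi]\ge\sigma\quad\Longrightarrow\quad\mathbb E(Y-F')^2\le\mathbb E(Y-F)^2-\sigma^2. \tag{2}$$

#### 4.2.1. Proof of Proposition 1

*Proof.* For the Score problem, implement the base learner by estimating $G_c(h)$ for every listed $h$. To amplify the disjunction learner, run it several times with $\eta=\sigma/4$ and keep the output that is best on fresh examples. By Hoeffding's inequality, polynomial overhead ensures that all estimates and calls in the first $\sigma^{-2}+1$ rounds are accurate with probability at least $2/3$. Assume this event.

The potential $\sum_a\mathbb E R_a^2$ starts at $1$. By Eq. (2), each update lowers it by at least $\sigma^2$. Hence there are at most $\sigma^{-2}$ updates and $O(l^3/\epsilon^2)$ queries. At termination, every test satisfies $\mathbb E[R_a\psi]\le3\sigma$.

The first test and the accuracy of the base learner give

$$\mathbb E\big[R_a\mathbb 1[h(x)=a]\big]\le4\sigma\qquad\text{for all }h\in\mathcal H\text{ and all }a. \tag{3}$$

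An excess error of $\sigma/2$ is a loss of $\sigma$ in correlation. The second test therefore gives $\mathbb E[R_a(2O_T(z^a)-1)]\le4\sigma$ whenever $|T|\le l-1$. Averaging this inequality for $T$ and for $\emptyset$ yields

$$\mathbb E\big[R_a(1-O_T(z^a))\big]\ge-4\sigma .$$

Fix a preference $w$ and write $g=h_{f,w}$. We have $g(x)\ne a$ exactly when some class $j\ne a$ beats $a$, ties being resolved by index. For each $j$, this event depends only on $i_j(x)-i_a(x)$ and is monotone in it. So it either never occurs or is one of the bits of $z^a(x)$. Thus $\mathbb 1[g(x)=a]=1-O_T(z^a(x))$ for some $|T|\le l-1$, and

$$\mathbb E\big[R_a\mathbb 1[g(x)=a]\big]\ge-4\sigma. \tag{4}$$

Every classifier $h$ satisfies

$$U_w(h)=l\,\mathbb E\big[w_{h(x)}F^{(h(x))}(x)\big]+l\sum_aw_a\,\mathbb E\big[R_a\mathbb 1[h(x)=a]\big].$$

By Eq. (1) and the definition of $g$, at every $x$,
$$w_hF^{(h)}\le w_gf^{(g)}\le(1+\epsilon/2)\,w_gF^{(g)}+\sigma .$$
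For $h\in\mathcal H$, Eqs. (3) and (4) now give

$$U_w(h)\le(1+\epsilon/2)\big(U_w(g)+4l\sigma\big)+5l\sigma\le U_w(g)+\epsilon/2+11l\sigma=U_w(g)+\epsilon .$$

This solves the Score problem. By induction over the updates, $f(x)$ depends only on the predictions of the returned classifiers at $x$, and it is computed by replaying the updates. So the Pool problem is solved as well. □

#### 4.2.2. Proof of Proposition 2

The following notation serves both lower bounds. Let $\gamma=\rho/2$ and $\beta(z)=\mathbb E[b\mid z]$. Fix $T$ with $|T|\le k$ and $\mathbb E[bO_T]\ge\rho$. The detectors do not know $T$.

The classes are $0,1,\dots,n$. The domain contains a private point $\bot_y$ for each class $y$. Let $h_0$ predict $y$ at $\bot_y$ and $0$ at all other points. For nonempty $S\subseteq\{1,\dots,n\}$, define

$$v^S_0=2,\qquad v^S_j=1+\gamma\ \ (j\in S),\qquad v^S_j=0\ \ \text{otherwise}.$$

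Then $\|v^S\|_1\le4|S|$.

*Proof.* The domain consists of $\{0,1\}^n$ and the private points. To sample a class, first draw $(z,b)\sim Q$.

- Class $0$ outputs $z$ if $b=1$, and $\bot_0$ otherwise.
- Class $j\ge1$ outputs $z$ if $z_j=1$, and $\bot_j$ otherwise.

Let $h_j$ agree with $h_0$, except that it predicts $j$ at every $z$ with $z_j=1$. Run the algorithm on $\mathcal H=\{h_0,\dots,h_n\}$. From its output $f$, define

$$A_j=\{z:(1+\gamma)f^{(j)}(z)>2f^{(0)}(z)\},\qquad B_j=\{z:z_j=1\}\setminus A_j .$$

The detector lists $\mathbb 1_{B_1},\dots,\mathbb 1_{B_n}$. Suppose that the algorithm has succeeded.

For $v=v^S$, the set of $z$ on which $h_{f,v}$ predicts a class other than $0$ is $A_S=\bigcup_{j\in S}A_j$. Relative to the marginal law of $z$, predicting $0$ at $z$ contributes $1+\beta(z)\ge0$ to $U_v$. Any other prediction contributes at most $(1+\gamma)O_S(z)$. Since $h_0$ is correct at the private points,

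$$U_v(h_{f,v})-U_v(h_0)\le\mathbb E\big[(\gamma-b)\,O_S\,\mathbb 1_{A_S}\big]. \tag{5}$$

First take $S=\{j\}$. We have $U_v(h_j)-U_v(h_0)=\mathbb E[(\gamma-b)z_j]$ and $U_v(h_{f,v})\ge U_v(h_j)-4\epsilon$. With Eq. (5), this gives

$$\mathbb E[b\,\mathbb 1_{B_j}]\ge\gamma\Pr[B_j]-4\epsilon. \tag{6}$$

Next take $S=T$. From $U_v(h_{f,v})\ge U_v(h_0)-4k\epsilon$ and Eq. (5), we get $\mathbb E[b\,O_T\mathbb 1_{A_T}]\le\gamma+4k\epsilon$. Therefore

$$\Pr[O_T=1,\ z\notin A_T]\ge\mathbb E\big[b\,O_T(1-\mathbb 1_{A_T})\big]\ge\rho-\gamma-4k\epsilon\ge\rho/4 .$$

The event on the left is contained in $\bigcup_{j\in T}B_j$, so some $j$ has $\Pr[B_j]\ge\rho/(4k)$. For this $j$, Eq. (6) gives $\mathbb E[b\mathbb 1_{B_j}]\ge\rho^2/(8k)-4\epsilon=4\epsilon$. □

**Remark 3.** Randomized scores are covered too. Treat the coins of $f$ as extra coordinates of $z$, and average each $\mathbb 1_{B_j}$ over polynomially many sampled coin strings. This gives advantage $2\epsilon$.

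#### 4.2.3. Proof of Proposition 3

*Proof.* We construct an instance and a simulated base learner, and then apply two lemmas whose proofs follow this one.

**Parameters.** The domain consists of the private points and of pairs $(z,u)$, where $u\in\{0,1\}^m$ is a *tag*. So $l=n+1$ and $d=n+m+1$. Let $t$ be the algorithm's time bound for these parameters, so that $\alpha\ge1/t$. Put

$$s=(240\,l^2t^2)^2,\qquad J=2^{\lfloor m/3\rfloor},$$

and choose the least $m$ for which $J\ge s$. Since $t$ grows polynomially in $m$, we have $m=O(\log(n\Gamma(\epsilon)))$. Thus $t$ and $s$ are polynomial in $n$ and $\Gamma(\epsilon)$.

**The instance.** Fill two tables, numbered $0$ and $1$, with $J$ independent uniform tags each. Call the tables *good* if all $2J$ entries differ. They fail to be good with probability at most $2J^2/2^m\le2/J$.

To sample a class, draw $(z,b)\sim Q$, an independent bit $r$ with $\Pr[r=1]=\gamma$, and the tag $u$ at a uniform position of table $r$.

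- Class $j\ge1$ outputs $(z,u)$ if $z_j=1$, and $\bot_j$ otherwise.
- Class $0$ sets $b'=b$ if $r=1$, and draws a uniform sign $b'$ if $r=0$. It outputs $(z,u)$ if $b'=1$, and $\bot_0$ otherwise.

Let $h^*$ agree with $h_0$, with one exception: if $u$ is in table $0$ and $O_T(z)=1$, it predicts the least $j\in T$ with $z_j=1$. Set $\mathcal H=\{h^*\}$.

Call a classifier *blind* if it ignores the tag. Every combination of the predictions of blind classifiers is blind.

**Lemma 1.** *Let the tables be good and let $w=v^T/\|v^T\|_1$. Every blind classifier $g$ satisfies $U_w(g)\le U_w(h^*)-4\epsilon$.*

**The simulated base learner.** Put $q_0(z)=1/2$ and $q_j(z)=z_j$ for $j\ge 1$. On a query $c$, draw fresh uniform tags $u_1,\dots,u_s$ and define

$$\hat c(z,y,a)=\frac1s\sum_{i=1}^sc((z,u_i),y,a).$$

Answer with the blind classifier

$$\hat h_c(z)=\arg\max_a\sum_yq_y(z)\,\hat c(z,y,a),\qquad\hat h_c(\bot_y)=\arg\max_a c(\bot_y,y,a).$$

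Record the function

$$\varphi_c(z)=\hat c(z,0,0)-\hat c(z,0,\hat h_c(z))\in[-1,1].$$

For the analysis, let $c^r(z,y,a)$ be the average of $c((z,u),y,a)$ over the entries $u$ of table $r$, and let

$$\xi_c=\sum_{r,y,a}\mathbb E_z\big|c^r(z,y,a)-\hat c(z,y,a)\big| .$$

**Lemma 2.** *If the tables are good, then*
$$l\,\big(G_c(h^*)-G_c(\hat h_c)\big)\le\tfrac\gamma2\,\mathbb E[b\,\varphi_c(z)]+2\xi_c .$$

**The detector.** Run the algorithm for at most $t$ steps with the simulated base learner. Generate its examples as above, but give each one a fresh uniform tag, so that no tables are needed. Output all the recorded functions $\varphi_c$.

This takes time polynomial in $t$ and $s$. Indeed, the answers can be evaluated at a point $z$ in the order in which they were given. Each uses $sl^2$ evaluations of its query. The earlier answers that the query needs are blind, so their values are already known.

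**Some simulated answer is inaccurate.** Consider the *table run*, in which the algorithm receives simulated answers and examples from the actual instance. Call an answer *inaccurate* if $G_c(\hat h_c)<G_c(h^*)-\alpha$.

Fix good tables. Consider the procedure that returns $\hat h_c$ when it is accurate and returns $h^*$ otherwise. This is an $\alpha$-accurate base learner for $\mathcal H$, so the algorithm succeeds against it with probability at least $2/3$. By Lemma 1, success requires that $h^*$ be returned at least once. Until that happens, the execution is identical to the table run. Averaging over the tables, we obtain

$$\Pr[\text{the tables are good and the table run has an inaccurate answer}]\ge\tfrac23-\tfrac2J. \tag{7}$$

**Removing the tables.** In the table run, generate each entry only when an example first uses its position, and fill in the remaining entries at the end. Let $\mathcal E$ be the event that no position is used twice. Then $\Pr[\mathcal E]\ge1-t^2/J$. The table run can be coupled with the detector's run so that they coincide on $\mathcal E$.

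For a query $c$, let $\bar c(z,y,a)$ be its mean over a uniform tag. Given the run, all but at most $t$ entries of each table are independent and uniform. Hence $\mathbb E|c^r-\bar c|\le t/J+J^{-1/2}$ at each $(z,y,a)$. The tags $u_1,\dots,u_s$ are drawn after $c$ is fixed, so $\mathbb E|\hat c-\bar c|\le s^{-1/2}$. There are at most $t$ queries, and therefore

$$\mathbb E\sum_c\xi_c\le2l^2t\cdot\frac{3}{\sqrt s}=\frac1{40t}.$$

By Markov's inequality, all queries satisfy $\xi_c\le1/(2t)$ except with probability $1/20$. Also $(t^2+2)/J\le1/20$.

Together with Eq. (7), this shows that with probability at least $2/3-1/10>1/2$ the tables are good, the two runs coincide, and some query with $\xi_c\le1/(2t)$ has an inaccurate answer. For that query, Lemma 2 gives

$$\tfrac\gamma2\,\mathbb E[b\,\varphi_c]>l\alpha-\tfrac1t\ge\tfrac1t .$$

The detector therefore has advantage $1/t$. □

*Proof of Lemma 1.* Write $v=v^T$. Relative to the marginal law of $z$, class $0$ has density $(1+\gamma\beta(z))/2$ and class $j$ has density $z_j$.

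Changing a blind prediction at $z$ from $0$ to another class gains nothing if $O_T(z)=0$. If $O_T(z)=1$, it gains at most $(1+\gamma)-(1+\gamma\beta(z))=\gamma(1-\beta(z))$, which is nonnegative. Hence

$$U_v(g)-U_v(h_0)\le\gamma\,\mathbb E[O_T]-\gamma\,\mathbb E[b\,O_T].$$

The classifier $h^*$ differs from $h_0$ only when $r=0$. Conditionally on this event, class $0$ has density $1/2$, so each changed prediction gains $\gamma$. Thus

$$U_v(h^*)-U_v(h_0)=(1-\gamma)\,\gamma\,\mathbb E[O_T].$$

Subtracting gives $U_v(h^*)-U_v(g)\ge\gamma\rho-\gamma^2=\rho^2/4$. Dividing by $\|v\|_1\le4k$ gives at least $\rho^2/(16k)=4\epsilon$. □

*Proof of Lemma 2.* Let $h$ be a classifier that predicts $h^r(z)$ at $(z,u)$ whenever $u$ is in table $r$. Both $h^*$ and $\hat h_c$ have this form. By the construction of the instance,

$$\begin{aligned}
l\,G_c(h)={}&\sum_yP_y(\bot_y)\,c(\bot_y,y,h(\bot_y))\\
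&+\mathbb E_z\Big[(1-\gamma)\sum_yq_y(z)\,c^0(z,y,h^0(z))+\gamma\sum_yq_y(z)\,c^1(z,y,h^1(z))\Big]\\
&+\tfrac\gamma2\,\mathbb E_z\big[\beta(z)\,c^1(z,0,h^1(z))\big].
\end{aligned}$$

The total coefficient of each $c^r(z,y,a)$ lies in $[0,1]$. Replacing $c^0$ and $c^1$ by $\hat c$ therefore changes the right-hand side by at most $\xi_c$.

After this replacement, $\hat h_c$ maximizes each of the first two lines, by its definition. The classifier $h^*$ predicts $0$ whenever the tag is in table $1$. So the third line for $h^*$, minus the third line for $\hat h_c$, equals $\frac\gamma2\mathbb E[\beta\varphi_c]=\frac\gamma2\mathbb E[b\varphi_c]$. Adding the two replacement errors proves the lemma. □

#### 4.2.4. Proofs of Theorem 1 and the corollaries

*Proof of Theorem 1.* Proposition 1 shows that statement 3 implies statements 1 and 2. Conversely, by Propositions 2 and 3, either of these statements gives polynomial-time $(n,\rho)$-detectors with advantage $\lambda\ge1/\mathrm{poly}(n,1/\rho)$. It remains to boost them, as in [4, 12].

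Set $\rho=\eta/4$ and $\sigma=\min\{\lambda,\rho\}/2$. Maintain $F:\{0,1\}^n\to[-1,1]$, starting from $F=0$. In each round, run the detector $O(\log(1/\sigma))$ times on examples $(z,b')$, where $b'$ is a random sign with conditional mean $(b-F(z))/2$. Take as tests all the listed functions, the constant $-1$, and $-\operatorname{sign}F$, where $\operatorname{sign}0=1$.

Estimate each $\mathbb E[(b-F)\psi]$ within $\sigma$. If an estimate is at least $2\sigma$, update $F$ as in Eq. (2). Otherwise stop. With probability at least $2/3$, all estimates are accurate and every repeated detector meets its guarantee. In that case there are at most $\sigma^{-2}$ updates.

At termination, every listed function has $\mathbb E[b'\psi]\le3\sigma/2<\lambda$. The detector's guarantee then implies $\mathbb E[(b-F)O_T]<2\rho$ for all $T$. Using the other two tests,

$$\mathbb E[b(2O_T-1)]\le\mathbb E|F|+4\rho+3\sigma\le\mathbb E[b\operatorname{sign}F]+4\rho+6\sigma .$$

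Thus the excess error of $\operatorname{sign}F$ is at most $7\rho/2<\eta$. □

*Proof of Corollary 1.* The first part follows from Theorem 1, (F1) and (F2).

For the second part, let $z$ be uniform. Let $b$ be the $\pm1$ parity of a set $S$ of $k$ coordinates, flipped with probability $1/4$. Choose an assignment $a$ to $S$ whose parity is $-1$. After the negated variables are appended, $\mathbb 1[z_S\ne a]$ is a disjunction of $k$ variables. Since $\mathbb E b=0$,

$$\mathbb E\big[b\,\mathbb 1[z_S\ne a]\big]=2^{-k-1}.$$

Apply Proposition 2 or 3 with $\rho=2^{-k-1}$, so that $\epsilon$ depends only on $k$. Run the detector a constant number of times, and estimate the correlations of its outputs within $\lambda/3$ on fresh examples. For a noisy parity, one of the correlations is at least $\lambda$ with high probability. For random labels, all of them are zero. The total time is $\Gamma'(k)\,n^{O(1)}$. □

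*Proof of Corollary 2.* Substitute (F3) and (F4) into Proposition 1. □

## 5. Conclusion

We have shown that preparing for every between-class trade-off is polynomial-time equivalent to agnostically learning disjunctions. This holds whether the trade-offs are stored in a pool of base learners or in one re-weighted score. Under the local generator assumption, deciding the importance of the classes after training is therefore superpolynomially more expensive than deciding it beforehand. The same equivalence gives a subexponential algorithm, and any faster disjunction learner improves that algorithm directly.

The lower bounds are worst-case and conditional, so they are compatible with the good empirical behavior reported in [9]. The bound for pools also uses a base learner that is approximate and may answer outside $\mathcal H$. Whether it persists for learners that always answer inside $\mathcal H$ remains open.

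## References

[1] Daniely, A., Vardi, G., 2021. From local pseudorandom generators to hardness of learning, in: Conference on Learning Theory.

[2] Diakonikolas, I., Kane, D.M., Ren, L., 2025. Faster algorithms for agnostically learning disjunctions and their implications, in: Conference on Learning Theory.

[3] Everson, R.M., Fieldsend, J.E., 2006. Multi-class ROC analysis from a multi-objective optimisation perspective. Pattern Recognition Letters 27, 918–927.

[4] Feldman, V., 2010. Distribution-specific agnostic boosting, in: Innovations in Computer Science.

[5] Gibbs, I., Tibshirani, R.J., 2025. Sample-efficient omniprediction for proper losses. arXiv:2510.12769.

[6] Gopalan, P., Hu, L., Kim, M.P., Reingold, O., Wieder, U., 2023. Loss minimization through the lens of outcome indistinguishability, in: Innovations in Theoretical Computer Science.

[7] Gopalan, P., Hu, L., Rothblum, G.N., 2024. On computationally efficient multi-class calibration, in: Conference on Learning Theory.

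[8] Gopalan, P., Kalai, A.T., Reingold, O., Sharan, V., Wieder, U., 2022. Omnipredictors, in: Innovations in Theoretical Computer Science.

[9] He, Y.X., Liu, D.X., Lyu, S.H., Qian, C., Zhou, Z.H., 2024. Multi-class imbalance problem: A multi-objective solution. Information Sciences, 121156.

[10] Hébert-Johnson, Ú., Kim, M.P., Reingold, O., Rothblum, G.N., 2018. Multicalibration: Calibration for the (computationally-identifiable) masses, in: International Conference on Machine Learning.

[11] Hu, L., Tian, K., Yang, C., 2026. Simultaneous Blackwell approachability and applications to multiclass omniprediction. arXiv:2602.17577.

[12] Kalai, A.T., Kanade, V., 2009. Potential-based agnostic boosting, in: Advances in Neural Information Processing Systems 22.

[13] Kalai, A.T., Klivans, A.R., Mansour, Y., Servedio, R.A., 2008. Agnostically learning halfspaces. SIAM Journal on Computing 37, 1777–1805.

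[14] Kanade, V., Steinke, T., 2014. Learning hurdles for sleeping experts. ACM Transactions on Computation Theory 6.

[15] Kearns, M.J., Schapire, R.E., Sellie, L.M., 1994. Toward efficient agnostic learning. Machine Learning 17, 115–141.

[16] Menon, A.K., Jayasumana, S., Rawat, A.S., Jain, H., Veit, A., Kumar, S., 2021. Long-tail learning via logit adjustment, in: International Conference on Learning Representations.

[17] Noarov, G., Ramalingam, R., Roth, A., Xie, S., 2023. High-dimensional prediction for sequential decision making. arXiv:2310.17651.

[18] Provost, F., Fawcett, T., 2001. Robust classification for imprecise environments. Machine Learning 42, 203–231.

[19] Rivkin, J., Okoroafor, P., Kim, M.P., 2026. The sample complexity of multi-class omniprediction. arXiv:2612.32399.

[20] Valiant, G., 2015. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. Journal of the ACM 62.

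[21] Yang, Z., Xu, Q., Li, S., Wang, Z., Cao, X., Huang, Q., 2024. DirMixE: Harnessing test agnostic long-tail recognition with hierarchical label variations. arXiv:2405.07780.

[22] Zhang, Y., Hooi, B., Hong, L., Feng, J., 2022. Self-supervised aggregation of diverse experts for test-agnostic long-tailed recognition, in: Advances in Neural Information Processing Systems 35.

[23] Zhao, S., Kim, M.P., Sahoo, R., Ma, T., Ermon, S., 2021. Calibrating predictions to decisions: A novel approach to multi-class calibration, in: Advances in Neural Information Processing Systems 34.
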